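\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\T}{\Theta}
\newcommand{\tF}{\widetilde{\mathbb{F}}}
\newcommand{\tb}{\tilde b}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\Comp}{\operatorname{Comp}}
\newcommand{\Sl}{\mathrm{Sl}}
\newcommand{\Sp}{\mathrm{Sp}}

\title{Connected enlargements of semigroups and\\ control sets on maximal compact subgroups}
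\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider an open semigroup $S$ of a noncompact connected semisimple Lie group $G$ with finite center. For linear $G$, Patr\~ao and dos Santos count the control sets of $S$ on a maximal compact subgroup by means of two finite groups, $W(S)$ and $C(S)$, and show that the first determines the second when $S$ is connected. This gives an obstruction to enlarging $S$ to a connected semigroup of the same flag type. For $G$ with simply connected complexification, we prove that it is the only obstruction exactly for the flag types given by products of the standard actions of factors $\Sl(n,\R)$ and $\Sp(2n,\R)$ on real projective spaces. If $G$ is simple and not locally isomorphic to one of these groups, we construct an open semigroup with $W(S)$ and $C(S)$ trivial such that every proper semigroup containing it has infinitely many connected components.
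\end{abstract}

\noindent\textbf{Keywords:} Control sets, connected semigroups, flag type, maximal compact subgroups

\noindent\textbf{MSC Classification:} 22E46, 22F30, 20M20, 93B05

\section{Introduction}

This paper concerns what the control sets of an open semigroup on a maximal compact subgroup say about the connected semigroups that contain it. Let $G=KAN$ be a noncompact connected semisimple Lie group with finite center, $M$ the centralizer of $A$ in $K$, and $S\subset G$ an open semigroup. The control sets of $S$ on $K/M$ are indexed by the cosets of a parabolic subgroup $W(S)=W_{\T(S)}$ of the Weyl group $W$, where the set of simple roots $\T(S)$ is the flag type of $S$ (see \cite{sm93,smt}). Patr\~ao and dos Santos \cite{ps} extended this description to $K\simeq G/AN$. They attach to $S$ a subgroup $C(S)$ of $C=M/M_0$ and prove, when $G$ has a complexification, that there are $[C:C(S)]\,[W:W(S)]$ control sets on $K$. The order among these sets is studied in \cite{ps2}. Using \cite{sms}, they also show that for a connected semigroup of flag type $\T$, for instance the semigroup of an accessible right invariant control system, $C(S)$ is a subgroup $C_\T$ that depends only on $\T$ (\cite{ps}, Theorem 3.26). Since $W(S)$ and $C(S)$ increase with $S$, an open semigroup can lie in a connected semigroup of flag type $\T$ only if
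\begin{equation}\label{eq:necessary}
\T(S)\subset\T\quad\text{and}\quad C(S)\subset C_\T .
\end{equation}

We determine how far this necessary condition is from being sufficient. Call $\T$ \emph{projective} if the flag manifold $\F_\T$ is a product of real projective spaces, each with the standard action of its own simple factor of type $\Sl(n,\R)$ or $\Sp(2n,\R)$ (see Definition \ref{def:projective}). Suppose that $G$ has a simply connected complexification. Then (\ref{eq:necessary}) is sufficient if $\T$ is projective. For every other $\T$ there is an open semigroup satisfying (\ref{eq:necessary}) with equalities such that all semigroups of flag type $\T$ containing it have infinitely many connected components (see Theorem \ref{teo:classification}). If $G$ is simple and not locally isomorphic to $\Sl(n,\R)$ or $\Sp(2n,\R)$, one semigroup with $W(S)=\{1\}$ and $C(S)=\{1\}$ forces infinitely many components on every proper semigroup that contains it. This last result needs no complexification, so the larger groups $C$ of nonlinear finite coverings do not restore sufficiency (see Theorem \ref{teo:main}). For simple groups with simply connected complexification we also find the exact number of control sets on $K$ that can always be kept when a semigroup with the largest possible number of them is enlarged to a connected one. It is $2n$ for $\Sl(n,\R)$, $4n$ for $\Sp(2n,\R)$ and $1$ for all the others (see Corollary \ref{cor:count}).

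For $\Sl(n,\R)$ acting on projective space, sufficiency is essentially known. It combines the construction of invariant cones from positivity of leading eigenvalues, due to Benoist \cite{be} (see also \cite{gr}), with the theorem of Gon\c{c}alves Filho and San Martin \cite{gfsm} that the compression semigroup of a cone is connected. We give a proof that also covers the symplectic group. Our examples use the compression semigroups and the duality between opposite flag manifolds of San Martin \cite{sm01}; the same duality underlies the dual convexity of Zimmer \cite{zi}. Components of open semigroups were studied through control sets by do Rocio and San Martin \cite{rsm}. It is known that convexity behaves differently outside projective space. Bochi and Gourmelon \cite{bg} found invariant multicones that lack convexity properties. Galiay \cite{ga} points out that biduals can be disconnected and that Benoist's argument does not extend, and she obtains an obstruction of Maslov type for subgroups to preserve a proper domain. The point here is to force disconnectedness while $C(S)$ stays trivial, and to do so for all nonprojective simple roots at once.

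The paper is organized as follows. Section \ref{sec:prelim} fixes the notation and states the results that we quote. In Section \ref{sec:main} we first compute $W(S)$ and $C(S)$ for compression semigroups. We then find two nearby flags that cannot be joined inside the intersection of the open Bruhat cells containing both with the same orientation. For roots of multiplicity one this rests on the irreducibility of Richardson varieties. After that we prove the two main theorems, and we end with examples. One of them, in $\Sl(2,\CC)$, shows that it is not enough to assume in addition that all control sets on $K$ are connected.

\section{Preliminaries}\label{sec:prelim}

We refer to \cite{smt,ps} for control sets and to \cite{kn} for the structure of semisimple groups.

\subsection{Semigroups and control sets}

All semigroups are subsemigroups of $G$ with nonempty interior. Let an open semigroup $S$ act on a homogeneous space of $G$. A \emph{control set} is a set $D=\{z: z\in\cl(Sx),\ x\in\cl(Sz)\}$ with $x\in Sx$. Its \emph{transitivity set} $D_0=Sx\cap S^{-1}x$ is open, and dense in $D$. Distinct control sets are disjoint. If $D$ is \emph{invariant}, that is, $SD\subset D$, then $D$ is closed and $D_0=Sz$ for every $z\in D_0$.

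The control sets of an arbitrary semigroup $T$ are taken to be those of $\inte T$. As $\inte T$ is an ideal of $T$, the equality $D_0=Tz$ still holds for $D$ invariant and $z\in D_0$. In particular, if $D_0$ has infinitely many connected components, then so does $T$.

For an open subset $X$ of a compact homogeneous space we write
\[
\Comp(X)=\{g\in G: g\cl X\subset X\}.
\]
This set is open and closed under products.

\subsection{Homogeneous spaces}

\subsubsection{Bruhat cells}

Let $\theta$ be the Cartan involution, $M_0$ the identity component of $M$, $M_*$ the normalizer of $A$ in $K$, $\Sigma$ the set of simple restricted roots, $A^+$ the open Weyl chamber, $N^-=\theta(N)$ and $P=MAN$. The longest element of $W=M_*/M$ is $w_0$, and $Pw_0P$ is open and dense in $G$. A superscript $0$ denotes an identity component.

For $\T\subset\Sigma$ let $P_\T=K_\T AN$ be the standard parabolic subgroup, with $P_\emptyset=P$ and $P_\Sigma=G$. Put
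\[
\F_\T=G/P_\T,\qquad \tF_\T=G/P_\T^0,\qquad C_\T=(M\cap K_\T^0)/M_0 .
\]
The origins of $G/AN$, $\F_\T$ and $\tF_\T$ are $b_0$, $b_\T$ and $\tb_\T$, and we drop the index $\T=\emptyset$. The cells $\sigma_\T=N^-b_\T$ and $N^-\tb_\T$ are open. The powers of any $h\in A^+$ contract them to their origins, uniformly on compact sets. Thus each of them contains only one point fixed by $A$. We write
\[
\Omega=N^-P^0=N^-M_0AN .
\]
The connected components of the open set $N^-P$ are the sets $m\Omega$, $m\in M$.

For $\alpha\in\Sigma$ let $d_\alpha=\dim\g_\alpha+\dim\g_{2\alpha}$. Choose $E_\alpha\in\g_\alpha$ so that $E_\alpha$ and $E_{-\alpha}=-\theta E_\alpha$ belong to an $\mathfrak{sl}_2$-triple, and put $k_\alpha(t)=\exp t(E_\alpha-E_{-\alpha})$. Then $s_\alpha=k_\alpha(\pi/2)$ represents the reflection in $\alpha$, $s_\alpha^2\in M$, and $k_\alpha(t)\in\Omega$ for $|t|<\pi/2$. Let
\[
Q_\alpha=P_{\Sigma\setminus\{\alpha\}},\qquad \Delta_\alpha=G\setminus N^-Q_\alpha .
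\]
The set $\Delta_\alpha$ is the zero set of a real analytic function, namely a matrix coefficient of an exterior power of the adjoint representation. The open set $N^-P_{\{\alpha\}}=N^-P\cup N^-s_\alpha P$ meets $\Delta_\alpha$ in $N^-s_\alpha P$. The quotient $P_{\{\alpha\}}/P$ is a sphere of dimension $d_\alpha$. If $d_\alpha\ge2$ it is simply connected, so $P^0_{\{\alpha\}}\cap P=P^0$ and
\begin{equation}\label{eq:twocells}
N^-P^0_{\{\alpha\}}=\Omega\cup N^-s_\alpha P^0\qquad(d_\alpha\ge2).
\end{equation}

\subsubsection{Fundamental representations}\label{sec:rep}

Let $G_\CC$ be the simply connected group with Lie algebra $\g_\CC$. We say that $G$ has a \emph{simply connected complexification} if it is the connected subgroup of $G_\CC$ with Lie algebra $\g$. In this case $G$ is the direct product of its simple factors.

\begin{definition}\label{def:projective}
A root $\alpha\in\Sigma$ is \emph{projective} if it is an end of the Dynkin diagram of an ideal $\mathfrak{sl}(n,\R)$, $n\ge2$, or the short end of the diagram of an ideal $\mathfrak{sp}(2n,\R)$, $n\ge2$. A subset $\T\subset\Sigma$ is \emph{projective} if $\Sigma\setminus\T$ consists of projective roots, no two of them in the same simple ideal.
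\end{definition}

Suppose that $d_\alpha=1$. Exactly one simple root of $\g_\CC$ restricts to $\alpha$, so the complexified Lie algebra of $Q_\alpha$ is a maximal parabolic subalgebra. The corresponding fundamental representation $V_\CC$ is self-conjugate. An antilinear intertwining operator preserves its highest weight line and therefore has positive square. Hence $V_\CC$ is the complexification of a real representation $V=V_\alpha$.

Assume that $V$ is a representation of $G$, which is true after passing to a finite covering. Its highest restricted weight $\lambda$ has a one-dimensional weight space $\R v$, with stabilizer $Q_\alpha$, so $G/Q_\alpha\subset\mathbb{P}(V)$. Let $f\in V^*$ vanish on the other weight spaces, with $f(v)=1$, and put
\[
f_\xi(y)=f(y\xi),\qquad \xi\in V,\ y\in G .
\]
Then $f_v$ has zero set $\Delta_\alpha$ and is positive on $\Omega$. The vectors $v$ and $E_{-\alpha}v$ span the standard representation of $\mathfrak{sl}_2$. Thus $f_v(k_\alpha(t))=\cos t$ and $f\circ s_\alpha^{-2}=-f$. Also, $f\circ s_\alpha$ is nonzero on $E_{-\alpha}v$ and vanishes on the weight spaces of weight different from $\lambda-\alpha$.

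Let $\mathcal{O}\subset\mathbb{P}(V_\CC)$ and $\mathcal{O}^*\subset\mathbb{P}(V_\CC^*)$ be the $G_\CC$-orbits of $[v]$ and $[f]$, and let $L_\xi\subset\mathcal{O}^*$ be the hyperplane section defined by $\xi$. We use the following classical facts.
\begin{enumerate}
\item[(a)] The Schubert divisor $L_v$ is irreducible and normal, and $\mathcal{O}$ is an intersection of quadrics (see \cite{bk}, Chapter 3).
\item[(b)] If $v_-$ is a lowest weight vector, the Richardson variety $L_v\cap L_{v_-}$ is irreducible when it is nonempty (see \cite{ri,bl}).
\item[(c)] If $\mathcal{O}=\mathbb{P}(V_\CC)$, then $G_\CC$ acts through $\Sl(V_\CC)$ or $\Sp(V_\CC)$ (see \cite{on}). Since $V$ is real, $\alpha$ is then projective.
\end{enumerate}

\subsubsection{Control sets on flag manifolds and on $K$}

\begin{proposition}[\cite{sm93,smt}; see also \cite{sm01}]\label{prop:flag}
A semigroup $T$ has a unique invariant control set on each $\F_\T$, whose transitivity set we denote by $\E_\T(T)$. Its interior contains elements $ghg^{-1}$ with $h\in A^+$. There is a subset $\T(T)\subset\Sigma$, the flag type, such that for each of these elements:
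\begin{enumerate}
\item $gb_\T\in\E_\T(T)$ for every $\T$;
\item $W(T)=\{w\in W: gwb\in\E(T)\}$ equals $W_{\T(T)}$;
\item $\cl\E_\T(T)\subset g\sigma_\T$ for $\T=\T(T)$.
\end{enumerate}
Moreover, $\T(T)=\Sigma$ only if $T=G$.
\end{proposition}

\begin{proposition}[\cite{ps}, Subsection 3.1 and Theorems 3.25 and 3.26; \cite{sms}]\label{prop:K}
Let $T$ be a semigroup.
\begin{enumerate}
\item The invariant control sets of $T$ on $K$ project onto the one on $\F$. The group $C$ permutes them transitively by right translations. If $\inte T$ meets $A^+$, one of them has $b_0$ in its transitivity set.
\item Let $C(T)\subset C$ be the stabilizer of an invariant control set. If $G$ has a complexification, then $T$ has $[C:C(T)]\,[W:W(T)]$ control sets on $K$, and $C(T)=C_{\T(T)}$ when $T$ is connected.
\end{enumerate}
\end{proposition}

The complexification is a standing assumption in \cite{ps}, where it makes $C$ abelian, but the proof of item 1 does not use it. Without it, $C(T)$ is defined up to conjugacy in $C$. This causes no ambiguity below, because $C_\T$ is normal in $C$.

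Let us also check (\ref{eq:necessary}). If $S\subset T$ and, after conjugation, $S$ meets $A^+$, then $Sb\subset Tb$ and $Sb_0\subset Tb_0$ are transitivity sets of invariant control sets. Hence $W(S)\subset W(T)$ and $C(S)\subset C(T)$.

\section{Main Results}\label{sec:main}

Unless stated otherwise, $G$ is any noncompact connected semisimple Lie group with finite center.

\subsection{Compression semigroups}

The next lemma produces semigroups whose groups $W(S)$ and $C(S)$ are those of a connected semigroup.

\begin{lemma}\label{lema:comp}
Let $X\subset\tF_\T$ be open and nonempty, and let $y\in G$ satisfy $y\cl X\subset N^-\tb_\T$. Put $S=\Comp(X)$.
\begin{enumerate}
\item For each $z\in X$ there are $g\in y^{-1}N^-$ and $h\in A^+$ with $g\tb_\T=z$ and $ghg^{-1}\in S$.
\item $\T(S)=\T$ and $C(S)=C_\T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $yz=n\tb_\T$ with $n\in N^-$ and take $g=y^{-1}n$. Then $g^{-1}X$ is a neighborhood of $\tb_\T$ with compact closure in $N^-\tb_\T$. A large power of any element of $A^+$ maps this closure into $g^{-1}X$, which proves item 1.

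For item 2 we conjugate and assume that $g=1$. Let $\D=\cl(Sb_0)$ be the invariant control set containing $b_0$. Take $a=\exp H$, where $\alpha(H)=0$ for $\alpha\in\T$ and $\alpha(H)>0$ for the other simple roots. The powers of $a$ also contract $N^-\tb_\T$ to $\tb_\T$, and this point is fixed by the compact group $K_\T^0$. So $K_\T^0a^j\subset S$ for large $j$, and $K_\T^0b_0\subset Sb_0$. It follows that $\D m=\D$ for $m\in M\cap K_\T^0$. As $K_\T^0$ contains representatives of $W_\T$, it also follows that $W_\T\subset W(S)$.

Conversely, $\D$ projects into $\cl X$. Thus $\D m=\D$ implies $m\tb_\T\in N^-\tb_\T$, and $w\in W(S)$ implies $wb_\T\in\sigma_\T$. These points are fixed by $A$, so they are the origins. Therefore $m\in K_\T^0$ and $w\in W_\T$.
\end{proof}

\subsection{Separating elements}

We now intersect the open cells that contain two given flags with the same orientation.

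\begin{definition}
For $x\in G$ and $\T\subset\Sigma$ let
\[
Y(x)=\{y\in G: y\in\Omega,\ yx\in\Omega\},\qquad
H_\T(x)=\{z\in\F_\T: Y(x)z\subset\sigma_\T\}.
\]
We say that $x$ \emph{separates} $\T$ if $b_\T$ and $xb_\T$ lie in different connected components of $H_\T(x)$.
\end{definition}

Since $Y(x)$ is open, so is $Y(x)^{-1}(\F_\T\setminus\sigma_\T)$. Its complement $H_\T(x)$ is therefore compact. We will use two further observations.
\begin{enumerate}
\item[(i)] If $\T\subset\T'$, then $H_\T(x)$ projects into $H_{\T'}(x)$. So an element that separates $\T'$ separates $\T$.
\item[(ii)] Each $x\in Pw_0P$ can be written $x=nup$, with $n\in N$, $p\in P^0$ and $u\in M_*$ representing $w_0$. Then $Y(x)=Y(u)n^{-1}$ and $H_\T(x)=nH_\T(u)$. So $x$ and $u$ separate the same subsets.
\end{enumerate}

\begin{lemma}\label{lema:high}
If $d_\alpha\ge2$, then every $x\notin Q_\alpha$ close enough to $1$ separates $\T=\Sigma\setminus\{\alpha\}$.
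\end{lemma}

\begin{proof}
Omit the index $\alpha$ from $s$, $Q$ and $\Delta$, and put $R=N^-sP^0\subset\Delta$. We claim that, for $g\notin Q$, the relatively open set $\{r\in R: rg\notin\Delta\}$ is dense in $R$. Otherwise $Rg\subset\Delta$, by analyticity and the connectedness of $N^-\times P^0$. Since $M\Delta Q=\Delta$, this gives $sPgQ\subset\Delta$. The double coset $PgQ$ contains $PwP$ for some $w\notin W_\T$. A reduced expression of $w$ involves the reflection in $\alpha$, so $s\in\cl(PwP)$. Hence $s^2\in\Delta$, which is false because $s^2\in M$.

By (\ref{eq:twocells}), the set $\Omega'=\Omega\cup R$ is an open neighborhood of $s$, and $\Omega'\setminus\Delta=\Omega$. Suppose that $x\notin Q$ and $sx\in\Omega'$. For all $g$ close to $1$, both $sg^{-1}$ and $sg^{-1}x$ lie in $\Omega'$, and $g^{-1}x\notin Q$. If also $g\notin Q$, the claim gives $r\in R$ near $s$ with $rg^{-1}$ and $rg^{-1}x$ in $\Omega'\setminus\Delta$. Then $y=rg^{-1}\in Y(x)$ and $yg\in\Delta$, so $gb_\T\notin H_\T(x)$. Thus $b_\T$ is isolated in $H_\T(x)$, and it differs from $xb_\T$.
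\end{proof}

Now let $d_\alpha=1$, with the notation of Subsection \ref{sec:rep}. Since $f_v(k_\alpha(t))=\cos t$, the function $f_v$ is a submersion at $s_\alpha$. Fix an open neighborhood $\mathcal{N}_\alpha\subset N^-P_{\{\alpha\}}$ of $s_\alpha$ such that both sets $\mathcal{N}_\alpha^\pm=\{y\in\mathcal{N}_\alpha:\pm f_v(y)>0\}$ are connected. These sets lie in $N^-P$ and contain the points $k_\alpha(t)$ with $t$ slightly below and slightly above $\pi/2$, respectively. Therefore
\begin{equation}\label{eq:sides}
\mathcal{N}_\alpha^+\subset\Omega,\qquad \mathcal{N}_\alpha^-\subset s_\alpha^2\Omega .
\end{equation}
Consider the following condition on $x$, which is open by the implicit function theorem:
\begin{quote}
$(*_\alpha)$ There is $y_0\in\mathcal{N}_\alpha\cap\mathcal{N}_\alpha x^{-1}$ at which $f_v$ and $f_{xv}$ vanish and have linearly independent differentials.
\end{quote}

\begin{lemma}\label{lema:one}
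Suppose that $d_\alpha=1$, that $\alpha$ is not projective and that $V_\alpha$ is a representation of $G$. If $x\in Pw_0P$ satisfies $(*_\alpha)$, then $x$ separates $\T=\Sigma\setminus\{\alpha\}$.
\end{lemma}

\begin{proof}
Let $[\xi]$ belong to the component of $b_\T=[v]$ in $H_\T(x)$. For $y,y'\in Y(x)$, the sign of $f(y\eta)f(y'\eta)$ is a locally constant function of $[\eta]\in H_\T(x)$, and it is positive at $[v]$. Hence $f_\xi$ has constant sign on $Y(x)$.

We claim that $f_\xi$ vanishes at every common zero $y$ of $f_v$ and $f_{xv}$ near $y_0$. By the independence of the differentials, there are points $y_+$ and $y_-$ arbitrarily close to $y$ at which both functions are positive and both are negative, respectively. Since $f_{xv}(y_\pm)=f_v(y_\pm x)$, the inclusions (\ref{eq:sides}) show that $y_+$ and $s_\alpha^{-2}y_-$ belong to $Y(x)$. But $f_\xi(s_\alpha^{-2}y_-)=-f_\xi(y_-)$. So $f_\xi$ would take both signs on $Y(x)$ if $f_\xi(y)\neq0$.

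Complete $f_v,f_{xv}$ to real analytic coordinates at $y_0$ and complexify. The claim shows that $L_\xi$ contains a nonempty subset of $L_v\cap L_{xv}$ that is open in the usual topology. As $x\in Pw_0P$, the pair $([v],[xv])$ is a translate of $([v],[v_-])$ by an element of $N$. By (b), $L_v\cap L_{xv}$ is irreducible, and so it is contained in $L_\xi$.

View $v$, $xv$ and $\xi$ as sections of the hyperplane bundle of $\mathcal{O}^*$. By $(*_\alpha)$, the section $v$ vanishes to order one along $L_v$, and the restriction of $xv$ to $L_v$ vanishes to order one along $L_v\cap L_{xv}$. The rational function $\xi/xv$ thus has no poles on the normal projective variety $L_v$, and it equals a constant $c$ there. In turn, $(\xi-c\,xv)/v$ has no poles on $\mathcal{O}^*$ and is constant. Since $\mathcal{O}^*$ spans $V_\CC^*$, the vector $\xi$ is a linear combination of $v$ and $xv$.

Suppose that $[\xi]$ differs from $[v]$ and $[xv]$. The line through these two points then has three points in $\mathcal{O}$, so it lies in $\mathcal{O}$ by (a). The orbit of $([v],[xv])$ is dense in $\mathcal{O}\times\mathcal{O}$. Hence $\mathcal{O}$ contains all its secant lines and is a linear subspace, which must be $\mathbb{P}(V_\CC)$. By (c), $\alpha$ is projective, a contradiction. The component of $[v]$ is therefore contained in the two-point set $\{[v],[xv]\}$, and so it is $\{[v]\}$.
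\end{proof}

It remains to treat two projective roots of the same simple factor.

\begin{lemma}\label{lema:ends}
Let $G=\Sl(n,\R)$, $n\ge3$, with $P$ upper triangular, and let $\Sigma\setminus\T$ consist of the two ends of the diagram. If $x\in Pw_0P$ and $x_{n1}(x^{-1})_{n1}>0$, then $x$ separates $\T$.
\end{lemma}

\begin{proof}
The reduction in (ii) preserves the signs of these two entries. So we may assume that $x$ is antidiagonal with entries $\pm1$. Here $\Omega$ is the set of matrices with positive leading principal minors, and $\F_\T$ consists of the pairs $([p],[\varphi])$ formed by a vector and a covector with $\varphi(p)=0$. Its origin is $([e_1],[e_n^*])$. If $y$ maps $([p],[\varphi])$ into $\sigma_\T$, then $\rho(p)\ne0$ and $\varphi(q)\ne0$, where $\rho=e_1^*y$ and $q=y^{-1}e_n$.

Every row $\rho$ with nonzero entries, $\rho(e_1)>0$ and $\rho(xe_1)>0$ is the first row of an element of $Y(x)$. Indeed, let $2\le k\le n-1$ and suppose that $k-1$ rows have been chosen, with all their maximal minors nonzero. The $k$-th leading minors of $y$ and $yx$ are nonzero linear forms in the $k$-th row. The first depends on the first entry of that row and the second does not. So we can make both positive, keeping all maximal minors nonzero. The last row is chosen to make $\det y=1$.

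Let $J$ be the antidiagonal matrix of ones. The automorphism $y\mapsto J(y^{-1})^{\mathsf T}J$ preserves $\Omega$, and the first row of the image of $y$ is $q^{\mathsf T}J$. The previous paragraph, applied to the image of $x$, shows that the vectors $q$ arising from $Y(x)$ are dense in $\{q: e_n^*(q)>0,\ e_n^*(x^{-1}q)>0\}$.

Let $([p],[\varphi])$ lie in the component of $b_\T$ in $H_\T(x)$. As in Lemma \ref{lema:one}, $\rho(p)$ and $\varphi(q)$ have constant signs as $y$ runs through $Y(x)$. After changing the signs of $p$ and $\varphi$ if necessary, we get
\[
p=c_1e_1+c_2xe_1,\qquad \varphi=c'_1e_n^*+c'_2e_n^*x^{-1},\qquad c_i,c'_i\ge0 .
\]
Then $0=\varphi(p)=c_2c'_1x_{n1}+c_1c'_2(x^{-1})_{n1}$ forces $c_2c'_1=c_1c'_2=0$. The point is thus $b_\T$ or $xb_\T$, and the component is $\{b_\T\}$.
\end{proof}

\begin{proposition}\label{prop:separate}
There is a representative $u\in M_*$ of $w_0$, with $Y(u)\neq\emptyset$, that separates every $\T$ whose complement contains a nonprojective root. If $G$ has a simply connected complexification, $u$ can be chosen to separate every nonprojective $\T$.
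\end{proposition}

\begin{proof}
By (ii) it suffices to find such an element $x$ in $Pw_0P$. A finite covering maps $Y(x)$ into the corresponding set for the image of $x$, so the image of a separating element is separating. We may therefore assume that all the $V_\alpha$ are representations of $G$. In the second statement they already are.

Let $\Sigma_1$ be the set of nonprojective simple roots with $d_\alpha=1$. Let $\mathfrak{z}$ be the space of those $Z\in\mathfrak{n}^-$ whose root components $Z_{-\alpha}$ vanish for all $\alpha\in\Sigma_1$. A root $\alpha\in\Sigma_1$ does not belong to an ideal of real rank one, since that ideal would be $\mathfrak{sl}(2,\R)$. So there is $\beta\in\Sigma$ with $\langle\alpha,\beta\rangle<0$. By $\mathfrak{sl}_2$-theory, $\operatorname{ad}E_\beta$ maps $\g_{-\alpha-\beta}$ onto $\g_{-\alpha}$. Fixing one $\beta$ for each $\alpha$, we see that the conditions
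\begin{equation}\label{eq:generic}
[E_\beta,Z_{-\alpha-\beta}]\ne0,\qquad\alpha\in\Sigma_1,
\end{equation}
hold on a dense open subset of $\mathfrak{z}$.

Let $Z\in\mathfrak{z}$ be small and satisfy (\ref{eq:generic}). We check $(*_\alpha)$ for $x=\exp Z$, with $y_0=s_\alpha$. Since $Z_{-\alpha}=0$, the components of $xv$ of weights $\lambda-\alpha$ and $\lambda-\alpha-\beta$ are $0$ and $Z_{-\alpha-\beta}v$. Hence $f_v$ and $f_{xv}$ vanish at $s_\alpha$. Along the curve $s_\alpha\exp(tE_\beta)$ the function $f_v$ is zero, while the derivative of $f_{xv}$ at $t=0$ is
\[
f(s_\alpha E_\beta xv)=f\big(s_\alpha[E_\beta,Z_{-\alpha-\beta}]v\big)\neq0 .
\]
As $df_v\neq0$ at $s_\alpha$, the differentials are independent.

For the second statement we also require $x_{n1}(x^{-1})_{n1}>0$ in each factor $\Sl(n,\R)$, $n\ge3$. This is an open condition. It holds when the component of $Z$ in that factor is $\varepsilon(E_{21}+E_{n2})$, for then both entries equal $\varepsilon^2/2$. These matrices belong to $\mathfrak{z}$, so the requirement is compatible with (\ref{eq:generic}) for arbitrarily small $Z$.

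All these conditions on $x$ are open, so we can perturb $x$ into $Pw_0P$, keeping it close to $1$. Then $1\in Y(x)$, and $x$ lies in no $Q_\alpha$. Lemmas \ref{lema:high} and \ref{lema:one}, with (i), give the first statement. The complement of any other nonprojective $\T$ contains both ends of the diagram of a factor $\Sl(n,\R)$, $n\ge3$. When $G$ is the product of its simple factors, $Y(x)$ is the product of the corresponding nonempty sets, so Lemma \ref{lema:ends} and (i) give the second statement.
\end{proof}

\subsection{Semigroups that force infinitely many components}

Our first main result is obtained by repeating the separation of Proposition \ref{prop:separate} along the orbit of a regular element.

\begin{theorem}\label{teo:main}
There is an open semigroup $S\subset G$, with $W(S)=\{1\}$ and $C(S)=\{1\}$, that has the following properties.
\begin{enumerate}
\item If a semigroup $T\supset S$ has finitely many connected components, then every root in $\Sigma\setminus\T(T)$ is projective. If moreover $G$ has a simply connected complexification, then $\T(T)$ is projective.
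\item For each $\T\subset\Sigma$ there is an open semigroup $S_\T\supset S$ with $\T(S_\T)=\T$ and $C(S_\T)=C_\T$.
\end{enumerate}
In particular, if $\g$ is simple and not isomorphic to $\mathfrak{sl}(n,\R)$ or $\mathfrak{sp}(2n,\R)$, then every proper semigroup containing $S$ has infinitely many connected components.
\end{theorem}

\begin{proof}
Take $u$ from Proposition \ref{prop:separate}. For each $\T$ separated by $u$, the compact set $H_\T(u)$ is covered by disjoint open sets $O_\T^+\ni b_\T$ and $O_\T^-\ni ub_\T$. The complement of their union is compact. It is covered by the open sets $Y_0^{-1}(\F_\T\setminus\sigma_\T)$, where $Y_0$ runs through the open sets with compact closure in $Y(u)$. Taking a finite union, we find one nonempty $Y_0$ such that, for all these $\T$ and all $z\in\F_\T$,
\begin{equation}\label{eq:wall}
Y_0z\subset\sigma_\T\quad\Longrightarrow\quad z\in O_\T^+\cup O_\T^- .
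\end{equation}
By compactness of $\cl Y_0$, there are neighborhoods $B^+$ of $\tb$ and $B^-$ of $u\tb$ in $\tF$ with $Y_0B^\pm\subset N^-\tb$. We take them so small that they project into the sets $O_\T^\pm$.

The anti-automorphism $g\mapsto\theta(g)^{-1}$ preserves $\Omega$ and maps $u$ to $u^{-1}$. It therefore maps $Y(u)$ into $\Omega\cap u\Omega$, which is thus nonempty. Choose a nonempty open set $B\subset\tF$ with compact closure in $N^-\tb\cap uN^-\tb$. If $a\in A^+$, then also $u^{-1}a^{-1}u\in A^+$. So $a^iB$ shrinks to $\tb$ as $i\to+\infty$ and to $u\tb$ as $i\to-\infty$. Replacing $a$ by a power, we have $a^iB\subset B^+$ and $a^{-i}B\subset B^-$ for all $i\ge1$. Define
\[
X=\bigcup_{i\text{ odd}}a^iB,\qquad Y=\bigcup_{j\text{ even}}Y_0a^j,\qquad S=\Comp(X),
\]
where $i$ and $j$ range over the integers.

By construction $YX\subset N^-\tb$. In fact $Y\cl X\subset N^-\tb$: given $y\in Y$ and $z\in\cl X$, write $z=gz'$ with $z'\in X$ and $g$ so close to $1$ that $yg\in Y$. Let $X_\T$ be the image of $X$ in $\tF_\T$. Its closure is the image of $\cl X$, so $S_\T=\Comp(X_\T)$ contains $S=S_\emptyset$. Lemma \ref{lema:comp} gives item 2 and shows that $W(S)$ and $C(S)$ are trivial.

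Now let $T\supset S$ and suppose that $u$ separates $\T=\T(T)$. Apply the first item of Lemma \ref{lema:comp} to all $y\in Y$ and $z\in X$. The resulting elements lie in $\inte T$. By Proposition \ref{prop:flag}, the set $\E_\T(T)$ contains the projection of $X$, and $Y\E_\T(T)\subset\sigma_\T$. By (\ref{eq:wall}),
\[
a^j\E_\T(T)\subset O_\T^+\cup O_\T^-\qquad\text{for all even }j .
\]
Fix $z$ in the projection of $B$ to $\F_\T$. If $i<i'$ are odd and $j=-i-1$, then $a^j$ maps $a^iz$ into $O_\T^-$ and $a^{i'}z$ into $O_\T^+$. So the points $a^iz$, $i$ odd, lie in pairwise distinct components of $\E_\T(T)$. Hence $T$ has infinitely many components, and item 1 follows from Proposition \ref{prop:separate}.

Under the hypothesis of the last assertion there are no projective roots. Item 1 then gives $\T(T)=\Sigma$, that is, $T=G$.
\end{proof}

\subsection{Characterization of the projective flag types}

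For $\Sl(V)$, the following lemma is the open form of the theorem of \cite{gfsm}.

\begin{lemma}\label{lema:cone}
Let $G$ be $\Sl(V)$ or $\Sp(V)$, where $V$ is real and $\dim V\ge2$. Let $\Lambda\subset V$ be a closed pointed convex cone with nonempty interior. Then $T=\{g\in G: g(\Lambda\setminus0)\subset\inte\Lambda\}$ is path connected.
\end{lemma}

\begin{proof}
Let $g_0,g_1\in T$. Enlarging $g_0\Lambda+g_1\Lambda$ slightly, we obtain a closed convex cone $\Lambda'$ with $g_i(\Lambda\setminus0)\subset\inte\Lambda'$ and $\Lambda'\setminus0\subset\inte\Lambda$.

There are $p\in\Lambda'\setminus0$ and a nonzero covector $\varphi$, nonnegative on $\Lambda'$, such that the maps $\tau_t(z)=z+t\varphi(z)p$ belong to $G$. For $\Sl(V)$, take a boundary point of $\Lambda'$ and a supporting covector. For $\Sp(V)$, let $\omega$ be the symplectic form and let $p$ and $z$ vary in a compact convex base of $\Lambda'$. The minimax theorem gives
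\[
\max_p\min_z\omega(p,z)=\min_z\max_p\omega(p,z)\ge\min_z\omega(z,z)=0 .
\]
Take a maximizing $p$ and $\varphi=\omega(p,\cdot)$.

For $t\ge0$ we have $\tau_t\Lambda'\subset\Lambda'$, so the paths $t\mapsto\tau_tg_i$ stay in $T$. The covectors $\varphi\circ g_i$ lie in the convex set of covectors that are positive on $\Lambda\setminus0$. The map $g\mapsto\varphi\circ g$ is a fiber bundle over $V^*\setminus0$ with connected fiber. So there is a path $g_s$ from $g_0$ to $g_1$ in $G$ with $\varphi\circ g_s>0$ on $\Lambda\setminus0$. Since $p\in\inte\Lambda$, compactness gives a $t>0$ such that
\[
\tau_tg_sz=g_sz+t\varphi(g_sz)p\in\inte\Lambda
\]
for all $s$ and all $z\in\Lambda\setminus0$. Thus $s\mapsto\tau_tg_s$ joins $\tau_tg_0$ to $\tau_tg_1$ in $T$.
\end{proof}

Our second main result says exactly when the groups $W(S)$ and $C(S)$ decide whether $S$ lies in a connected semigroup of a given flag type.

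\begin{theorem}\label{teo:classification}
Suppose that $G$ has a simply connected complexification, and let $\T\subset\Sigma$.
\begin{enumerate}
\item If $\T$ is projective, then an open semigroup $S$ is contained in a connected semigroup of flag type $\T$ if and only if $\T(S)\subset\T$ and $C(S)\subset C_\T$. The connected semigroup can be taken to be open.
\item If $\T$ is not projective, then there is an open semigroup $S$, with $\T(S)=\T$ and $C(S)=C_\T$, such that every semigroup of flag type $\T$ containing $S$ has infinitely many connected components.
\end{enumerate}
\end{theorem}

\begin{proof}
For item 2, take the semigroup $S_\T$ of Theorem \ref{teo:main}. The necessity in item 1 is (\ref{eq:necessary}). For the sufficiency, we may assume that $S$ contains some $h\in A^+$. Let $\D\subset K$ be the invariant control set with $1$ in its transitivity set.

Fix $\alpha\notin\T$. The simple factor $G_\alpha$ to which $\alpha$ belongs is $\Sl(V_\alpha)$ or $\Sp(V_\alpha)$. Since $\alpha\notin\T(S)$, item 3 of Proposition \ref{prop:flag} shows that $f_v$ has no zero on $\D$. We claim that it is positive there. Suppose first that $k\in\D\cap N^-mAN$, with $m\in M$. Then $h^jkb_0\to mb_0$, so $m\in\D$ and $\D m=\D$. By hypothesis $m\in K_\T^0$. This compact connected group preserves $\R v$ and hence fixes $v$. So $f_v(k)>0$. Such points $k$ are dense in $\D$, which proves the claim.

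As $\D$ is compact, the convex cone $\Lambda_\alpha$ generated by $\D v$ is closed, and $f>0$ on $\Lambda_\alpha\setminus0$. It has $v$ in its interior, because $K$ is transitive on the rays of $V_\alpha$. It is $S$-invariant, because $AN$ preserves the ray of $v$. Since $S$ is open and $G$ is transitive on $V_\alpha\setminus0$, we even have $S(\Lambda_\alpha\setminus0)\subset\inte\Lambda_\alpha$. Thus $S$ is contained in the open semigroup
\[
T=\{g\in G: g(\Lambda_\alpha\setminus0)\subset\inte\Lambda_\alpha\ \text{ for all }\alpha\notin\T\}.
\]
The factors $G_\alpha$ are distinct. So $T$ is the product of semigroups as in Lemma \ref{lema:cone} and of the remaining factors of $G$, and it is connected.

Finally, $\tF_\T$ is the product of the spheres of rays of the spaces $V_\alpha$, and $N^-\tb_\T$ is the product of the hemispheres $f>0$. We have $T=\Comp(X)$, where $X$ is the product of the sets of rays of the cones $\inte\Lambda_\alpha$. By Lemma \ref{lema:comp}, $T$ has flag type $\T$.
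\end{proof}

\begin{corollary}\label{cor:count}
Let $G$ be simple with a simply connected complexification. Put $\nu=2n$ if $G=\Sl(n,\R)$, $\nu=4n$ if $G=\Sp(2n,\R)$, and $\nu=1$ otherwise. Every open semigroup with $|M_*/M_0|$ control sets on $K$ is contained in a connected semigroup with $\nu$ control sets on $K$. One of these open semigroups is contained in no connected semigroup with more than $\nu$ control sets on $K$.
\end{corollary}

\begin{proof}
By Proposition \ref{prop:K}, a semigroup has $|M_*/M_0|$ control sets on $K$ exactly when $W(S)$ and $C(S)$ are trivial. A connected semigroup of projective flag type $\T\ne\Sigma$ has $2[W:W_\T]$ control sets on $K$, and $[W:W_\T]$ is $n$ for $\Sl(n,\R)$ and $2n$ for $\Sp(2n,\R)$. Now apply Theorems \ref{teo:classification} and \ref{teo:main}.
\end{proof}

\subsection{Examples}

\begin{example}
For $G=\Sl(3,\R)$, the semigroup $S$ of Theorem \ref{teo:main} has $24$ control sets on $\mathrm{SO}(3)$. A connected semigroup containing it has at most $6$, the number found in \cite{ps} for the matrices with positive entries. By Theorem \ref{teo:classification}, $S$ lies in a connected semigroup preserving a cone of vectors and in another preserving a cone of covectors. The intersection of the two has flag type $\emptyset$, so it has infinitely many components.
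\end{example}

\begin{example}
Let $G=\Sl(2,\CC)$. Here $M$ is a circle, $\F$ is the Riemann sphere and the open cells are the complements of points. Let $X\subset\F$ be open and nonempty with $\cl X\neq\F$, and put $S=\Comp(X)$. By Lemma \ref{lema:comp} and Proposition \ref{prop:flag}, every proper semigroup $T\supset S$ satisfies
\begin{equation}\label{eq:sandwich}
X\subset\E(T)\subset\cl X .
\end{equation}
Taking for $X$ the union of the annuli $4^j<|z|<2\cdot4^j$, $j\in\mathbb{Z}$, we get the simplest instance of Theorem \ref{teo:main}.

A different choice of $X$ makes all control sets connected. Let $\Gamma\subset\CC$ be the graph of a continuous function $\psi:[0,1]\to\R$ with $\psi(t/2)=\psi(t)/2$ that is piecewise linear on $[1/2,1]$ and has a corner in $(1/2,1)$. Let $g\in G$ act by $z\mapsto z/2$, so that $g\Gamma\subset\Gamma$. If $h$ is close to $g$ and $h\Gamma\subset\Gamma$, then by conformality $h$ agrees with $g$ at three corners, and $h=g$. So a small sphere $\mathcal{Z}\subset G$ around $g$ contains no $h$ with $h\Gamma\subset\Gamma$. Let $X$ be the $\varepsilon$-neighborhood of $\Gamma$. By compactness, we can take $\varepsilon$ so small that no $h\in\mathcal{Z}$ satisfies $h\Gamma\subset\cl X$.

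The semigroup $S$ contains $g$, whose powers leave every compact set. By (\ref{eq:sandwich}), a proper semigroup $T\supset S$ maps $\Gamma$ into $\cl X$. So $T$ misses $\mathcal{Z}$ and is disconnected. On the other hand, the two transitivity sets of $S$ on $\F$ consist of the attractors and of the repellers of its regular elements (see \cite{smt}), so they are $X$ and $\F\setminus\cl X$. Both are connected, the second because $\cl X$ is bounded and meets each vertical line in a connected set. As $M$ is connected, the transitivity sets on $K=\mathrm{SU}(2)$ are their preimages (\cite{ps}, Proposition 3.5 and Theorem 3.6). Thus $W(S)$ and $C(S)$ are trivial and both control sets on $K$ are connected, yet the only connected semigroup containing $S$ is $G$.
\end{example}

\end{document}
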